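\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\pfof}[1]{\medskip\noindent\textbf{Proof of #1:}\ }
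\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{frontmatter}

\title{Convergence of Direct Mutual Coherence Minimization via Comparison with a Single Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Compressed Sensing (CS) one looks for a projection $\PP$ such that $\PP\D$
has low mutual coherence, where $\D\in\R^{d\times n}$ is a given dictionary.
Lu, Li and Lin compute $\PP$ by alternating minimization. Their main theorem
says that the iterates have finite length and converge to a critical point. The
known proofs of such statements rest on the Kurdyka-\L ojasiewicz (KL)
inequality. We give a short proof that uses neither this inequality nor
subdifferential calculus. On every level set of the objective we select a
maximizer of the Moreau envelope. One chain of three inequalities then bounds
each step of the algorithm by a multiple of the distance between two selected
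points, and these distances telescope coordinate by coordinate. One hypothesis
of the theorem has to be corrected. The step size must satisfy $\alpha<1/L$,
and the printed Lipschitz constant $L=1/\rho$, where $\rho$ is the smoothing
parameter, is too small: with the printed step $\alpha=0.99\rho$ the algorithm
can cycle. We prove all the conclusions for every $\alpha<1/L$, show that
$L\le 6n/\rho$, and show that the order $\rho/n$ cannot be improved.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed Sensing (CS) recovers a signal that is sparse in a dictionary
$\D\in\R^{d\times n}$ from its image under a projection
$\PP\in\R^{m\times d}$, typically with $m<d<n$. A standard measure of the
quality of $\PP$ is the mutual coherence of $\PP\D$. Throughout,
$\norm{\cdot}$ is the Euclidean or Frobenius norm, and $\norm{\cdot}_1$ is the
sum of the absolute values of the entries.

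\begin{definition}
The mutual coherence of a matrix $\M$ with nonzero columns $\x_1,\dots,\x_n$ is
$\mu(\M)=\max_{i\ne j}|\langle\x_i,\x_j\rangle|/(\norm{\x_i}\norm{\x_j})$.
\end{definition}

Coefficient vectors with fewer than $\frac12(1+1/\mu(\PP\D))$ nonzero entries
are recovered by $\ell_1$-minimization \cite{DE,GN}. To make $\mu(\PP\D)$
small, Lu, Li and Lin \cite{LLL} fix $\rho,\beta>0$ and minimize
\begin{equation}\label{eq:F}
F(\M,\PP)=f_\rho(\M)+\frac1{2\beta}\norm{\M-\PP\D}^2
\end{equation}
over $\PP\in\R^{m\times d}$ and $\M\in\cS$. Here $\cS$ is the set of
$m\times n$ matrices with unit columns, and
\begin{equation}\label{eq:f}
f_\rho(\M)=\max_{\norm{\V}_1\le1}\ \langle\M^T\M-\I,\V\rangle-\frac\rho2\norm{\V}^2
\end{equation}
is a smoothed version of $\mu$. The maximizer $\V(\M)$ is the Euclidean
projection of $(\M^T\M-\I)/\rho$ onto the unit $\ell_1$ ball. It is unique,
hence symmetric. By \cite[Theorem 1]{Nes} and the chain rule, $f_\rho$ is
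differentiable and $\nabla f_\rho(\M)=2\M\V(\M)$.

Their Alternating Minimization (AM) method \cite[Algorithm 3]{LLL} starts from
any $(\M_0,\PP_0)$ and sets
\begin{equation}\label{eq:AM}
\M_{k+1}\in\argmin_{\Z\in\cS}q_k(\Z),\qquad \PP_{k+1}=\M_{k+1}\D^\dagger,
\end{equation}
where $\D^\dagger$ is the pseudoinverse, $\alpha>0$ is a step size, and
\begin{equation}\label{eq:q}
\begin{split}
q_k(\Z)={}&f_\rho(\M_k)+\langle\nabla f_\rho(\M_k),\Z-\M_k\rangle\\
&+\frac1{2\alpha}\norm{\Z-\M_k}^2+\frac1{2\beta}\norm{\Z-\PP_k\D}^2 .
\end{split}
\end{equation}
Let $h$ be $0$ on $\cS$ and $+\infty$ elsewhere. The main result of
\cite{LLL}, Theorem 4 there, says that for $\D$ of full row rank the sequence
$\{(\M_k,\PP_k)\}$ has finite length and converges to a critical point of
$F+h$, that is, a point where the limiting subdifferential contains zero.

The step size needs a correction. In \cite{LLL} the usual requirement
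$\alpha<1/L$, with $L$ a Lipschitz constant of $\nabla f_\rho$, is combined
with the claim $L=1/\rho$, and $\alpha$ is set to $0.99\rho$. But $1/\rho$ is
the constant for the gradient with respect to $\M^T\M$, not with respect to
$\M$. With $\alpha=0.99\rho$ the theorem is false, as Section \ref{sec:step}
shows. We therefore prove it under the requirement $\alpha<1/L$ with the true
$L$, and leave its conclusions intact. We begin with the existing arguments.

\subsection{Related Work}

The proofs known to us that apply to AM have three layers.

\subsubsection{The Argument of Lu, Li and Lin}
The first layer \cite[Theorem 3]{LLL} consists of a sufficient decrease
inequality in both blocks, a bound on a subgradient of $F+h$ by the length of
the last step, and the existence of a subsequence along which points and values
converge. It uses strong convexity in $\PP$, coercivity, and the calculus of
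limiting subdifferentials. It yields square summable steps. Their summability
is obtained by quoting \cite{ABS}.

\subsubsection{The Argument of Attouch, Bolte and Svaiter}
The second layer \cite[Theorem 2.9]{ABS} deduces finite length from these three
properties and the Kurdyka-\L ojasiewicz (KL) inequality. For an objective $g$
and for $\x$ near $\x^*$ with $g(\x)$ slightly above $g(\x^*)$, this reads
\[
\varphi'(g(\x)-g(\x^*))\,\mathrm{dist}(\mathbf 0,\partial g(\x))\ge1,
\]
where $\varphi$ is a concave desingularizing function. One derives a recursion
for the step lengths and shows that the iterates stay where the inequality is
valid. Bolte, Sabach and Teboulle \cite{BST} streamline the last point by
making $\varphi$ uniform on the set of cluster points. Bolte and Pauwels
\cite{BP} apply the inequality to the value function of the subproblem. For
gradient descent, Josz \cite{Josz} obtains uniform length bounds, and Josz and
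Ouyang \cite[Lemma 3]{JO} give a very short version of this layer. All these
arguments take the KL inequality as an input.

\subsubsection{The Argument of Kurdyka}
The third layer proves the KL inequality. Kurdyka \cite{Kur} selects points of
nearly minimal gradient norm on the level sets, differentiates the objective
along the resulting curve, and builds $\varphi$ from the fact that the curve
has finite length. Such a curve is called a talweg. It is studied by Bolte,
Daniilidis, Ley and Mazet \cite{BDLM} and used for sweeping processes by
Daniilidis and Drusvyatskiy \cite{DD}. A nonsmooth function such as $F+h$ is
covered by the extensions in \cite{BDL,BDLS}, which bring in further
variational analysis or stratifications. The talweg is the closest precedent
for our proof, and the idea of selecting one extremal point per level comes
from these works. There, however, the curve bounds a derivative, and further
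work is needed to return to a discrete sequence.

\subsection{Contributions}
We select the curve by the Moreau envelope \cite{Mor} instead of the gradient
norm, and compare the steps of the algorithm directly with its chords. This
replaces the second and third layers by the single display
\eqref{eq:chain}, and reduces the first to a two-sided bound on $q_k$. We have
not found this comparison in the literature. The curve is never differentiated,
and there is no subgradient estimate, desingularizing function or localization
argument. From real algebraic geometry we quote only the Tarski-Seidenberg
theorem and the piecewise monotonicity of semialgebraic functions of one
variable. The KL route needs both of them as well.

The proof also removes the rank assumption on $\D$ and bounds the length from
the first iterate onward independently of the initialization. It consists of
Sections \ref{sec:curve} and \ref{sec:AM} and the short computation that opens
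the Appendix. Section \ref{sec:step}, which concerns the correction of the step
size, is not needed for it.

\section{Finite Length by Comparison with a Curve}\label{sec:curve}

This section treats a general objective on a compact set. The two quoted facts
come first.

\begin{definition}
A subset of $\R^N$ is semialgebraic if it is a finite union of sets given by
finitely many polynomial equations and inequalities. A map is semialgebraic if
its graph is.
\end{definition}

\begin{proposition}\label{prop:sa}
\cite[Proposition 2.2.4]{BCR}, \cite[Chapter 3, (1.2)]{vdD}
\begin{enumerate}[(i)]
\item A set defined from semialgebraic sets by finitely many logical
connectives and quantifiers over real variables is semialgebraic.
\item If $T\subset\R$ and $\gamma:T\to\R^N$ is semialgebraic, then $T$ can be
partitioned into finitely many intervals, possibly single points, on each of
which every coordinate of $\gamma$ is nonincreasing or nondecreasing.
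\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:curve}
Let $\cX\subset\R^N$ be nonempty, compact and semialgebraic, let
$\Phi:\cX\to\R$ be continuous and semialgebraic, and let $a,b>0$. Suppose that
$\{\x_k\}_{k\ge1}\subset\cX$ satisfies
\begin{equation}\label{eq:key}
\Phi(\x_{k+1})+a\norm{\x_{k+1}-\x_k}^2\le\Phi(\z)+b\norm{\z-\x_k}^2
\end{equation}
for all $k\ge1$ and all $\z\in\cX$. Then
$\sum_{k\ge1}\norm{\x_{k+1}-\x_k}\le C$ for a finite $C$ depending only on
$\cX,\Phi,a,b$, and the limit $\x^*$ of the sequence satisfies
\begin{equation}\label{eq:limit}
\Phi(\x^*)\le\Phi(\z)+b\norm{\z-\x^*}^2\quad\text{for all }\z\in\cX.
\end{equation}
\end{theorem}

\pfof{Theorem \ref{thm:curve}}
First, we define the curve. The Moreau envelope
\[
e(\x)=\min_{\z\in\cX}\ \Phi(\z)+b\norm{\z-\x}^2
\]
is continuous on $\cX$, being a minimum of uniformly Lipschitz functions. So
for each $t\in\Phi(\cX)$ the maximizers of $e$ on $\{\x\in\cX:\Phi(\x)=t\}$
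form a nonempty compact set. Let $\gamma(t)$ be its lexicographically smallest
point, found by minimizing the coordinates one after another. Then
\begin{equation}\label{eq:gamma}
\Phi(\gamma(t))=t,\qquad e(\x)\le e(\gamma(t))\ \text{ whenever }\Phi(\x)=t.
\end{equation}
Minima, maxima and the lexicographic order are expressed by quantifiers and
inequalities, so $\gamma$ is semialgebraic by Proposition \ref{prop:sa}(i).

Second, put $t_k=\Phi(\x_k)$ and $\y_k=\gamma(t_k)$. Using \eqref{eq:key},
\eqref{eq:gamma} and the definition of $e$, in this order, we get
\begin{equation}\label{eq:chain}
t_{k+1}+a\norm{\x_{k+1}-\x_k}^2\le e(\x_k)\le e(\y_k)
\le t_{k+1}+b\norm{\y_{k+1}-\y_k}^2 .
\end{equation}
Hence $\norm{\x_{k+1}-\x_k}\le\sqrt{b/a}\,\norm{\y_{k+1}-\y_k}$.

Third, we add up these bounds. Partition $\Phi(\cX)$ into $r$ intervals as in
Proposition \ref{prop:sa}(ii). Taking $\z=\x_k$ in \eqref{eq:key} shows that
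$t_k$ is nonincreasing, so it passes from one interval to another at most $r-1$
times. While it stays in one interval, each coordinate of $\y_k$ is monotone in
$k$, and the absolute increments of that coordinate telescope to at most
$\diam\cX$. Therefore
\[
\sum_{k\ge1}\norm{\x_{k+1}-\x_k}\le\sqrt{b/a}\,(rN+r-1)\diam\cX .
\]
In particular $\x_k$ converges, and letting $k\to\infty$ in \eqref{eq:key}
gives \eqref{eq:limit}.
\done

\section{Convergence of the Alternating Minimization}\label{sec:AM}

To apply Theorem \ref{thm:curve} to AM, we eliminate $\PP$. Define
\[
\Phi(\M)=F(\M,\M\D^\dagger).
\]
The matrix $\D^\dagger\D$ is the orthogonal projector onto the row space of
$\D$. So $\M-\M\D^\dagger\D$ is orthogonal to $(\M\D^\dagger-\PP)\D$, and
\begin{equation}\label{eq:pyth}
F(\M,\PP)=\Phi(\M)+\frac1{2\beta}\norm{(\M\D^\dagger-\PP)\D}^2 .
\end{equation}
Let $\cB\supset\cS$ be the convex set of matrices whose columns have norm at
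most one, and let $L$ be the least Lipschitz constant of $\nabla f_\rho$ on
$\cB$. We need one estimate, of the kind that is customary for majorization
methods (see, e.g., \cite{BP}).

\begin{theorem}\label{thm:model}
Let $\alpha>0$ and let $\{(\M_k,\PP_k)\}$ satisfy \eqref{eq:AM}.
\begin{enumerate}[(i)]
\item $L\le 6n/\rho$.
\item Put $a=\frac12(\frac1\alpha-L)$ and
$b=\frac12(\frac1\alpha+L+\frac1\beta)$. For all $k\ge1$ and $\Z\in\cS$,
\begin{equation}\label{eq:model}
\Phi(\Z)+a\norm{\Z-\M_k}^2\le q_k(\Z)\le\Phi(\Z)+b\norm{\Z-\M_k}^2 .
\end{equation}
\end{enumerate}
\end{theorem}

Both parts are direct computations, carried out in the Appendix. The main
theorem follows.

\begin{theorem}\label{thm:main}
(Finite length and convergence). Let $\D\in\R^{d\times n}$ be arbitrary and let
$\rho,\beta,\alpha>0$ with $\alpha L<1$. This holds in particular if
$\alpha<\rho/(6n)$. Then every sequence satisfying \eqref{eq:AM} converges to a
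critical point of $F+h$, and
\[
\sum_{k=0}^{\infty}\big(\norm{\M_{k+1}-\M_k}+\norm{\PP_{k+1}-\PP_k}\big)<\infty .
\]
The sum over $k\ge1$ has a bound that does not depend on $(\M_0,\PP_0)$.
\end{theorem}

\pfof{Theorem \ref{thm:main}}
The set $\cS$ is compact and semialgebraic. The function $\Phi$ is continuous,
and it is semialgebraic by \eqref{eq:f} and Proposition \ref{prop:sa}(i). We
have $a>0$. For $k\ge1$ and $\Z\in\cS$, \eqref{eq:AM} and \eqref{eq:model} give
\[
\Phi(\M_{k+1})+a\norm{\M_{k+1}-\M_k}^2\le q_k(\M_{k+1})\le q_k(\Z)
\le\Phi(\Z)+b\norm{\Z-\M_k}^2 .
\]
By Theorem \ref{thm:curve}, $\{\M_k\}_{k\ge1}$ has uniformly bounded length and
a limit $\M^*\in\cS$. The same then holds for its linear image
$\PP_k=\M_k\D^\dagger$, with limit $\PP^*=\M^*\D^\dagger$. By \eqref{eq:pyth}
and \eqref{eq:limit}, every pair $(\M,\PP)$ satisfies
\[
F(\M,\PP)+h(\M)\ge F(\M^*,\PP^*)+h(\M^*)-b\norm{\M-\M^*}^2 .
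\]
The last term is of second order. So zero is, by definition, a Fr\'echet
subgradient of $F+h$ at $(\M^*,\PP^*)$, and hence a limiting subgradient.
\done

The three assertions of \cite[Theorem 3]{LLL} were not used. For completeness
they are recovered at the end of the Appendix. If the terms containing $\beta$
are deleted, the same proof covers the proximal gradient method
\cite[Algorithm 1]{LLL} for minimizing $f_\rho$ on $\cS$.

\section{Results on the Step Size}\label{sec:step}

We first show by exact examples that the step size has to be corrected. We then
show that the conclusions survive, for any step size, on every run that has
sufficient decrease. Since $\norm{\Z}^2=n$ on $\cS$, we have there
\begin{equation}\label{eq:Y}
q_k(\Z)=\text{const}-\langle\Y_k,\Z\rangle,\qquad
\Y_k=\frac1\alpha\M_k+\frac1\beta\PP_k\D-\nabla f_\rho(\M_k).
\end{equation}
Thus $\M_{k+1}$ is obtained by normalizing the columns of $\Y_k$, a zero column
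being replaced by any unit vector.

\subsection{Cycles of the Algorithm}

\begin{proposition}\label{prop:cycle}
In each of the following cases there are $m<d<n$, a dictionary $\D$ of full row
rank and an initialization with $\M_0\in\cS$ for which AM alternates between
two distinct points.
\begin{enumerate}[(i)]
\item $n=18$, $\rho=1/2$, $\beta=2$ and $\alpha=0.99\rho$.
\item $n\ge4$ is even, $\rho\ge n(n-1)$, $\alpha>\rho/(2n-2)$, and $\beta>0$ is
given by $1/\alpha+1/\beta=(2n-2)/\rho$.
\end{enumerate}
\end{proposition}

\pfof{Proposition \ref{prop:cycle}}
Let $\tau=(1/\alpha+1/\beta)^{-1}$. We construct distinct $\M^+,\M^-\in\cS$
with the same row space, such that normalizing the columns of
\begin{equation}\label{eq:step}
\M^\pm-2\tau\M^\pm\V(\M^\pm)
\end{equation}
gives $\M^\mp$. Take any $\D$ of full row rank $d=m+1$ whose row space contains
theirs, and start at $(\M^+,\M^+\D^\dagger)$. Inductively $\PP_k\D=\M_k$, so
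$\tau\Y_k$ is the matrix \eqref{eq:step}, and AM alternates. Both constructions
use the block
\[
\U(c,s)=\begin{pmatrix}c&c\\ s&-s\end{pmatrix},\qquad
c,s>0,\quad c\ne s,\quad c^2+s^2=1 .
\]

(i) Here $\tau=198/499$, so $\tau-\frac14=\frac{293}{1996}>\frac17$. Choose
$c,s$ with $2c^2=1+\tau$ and $2s^2=1-\tau$. Let the columns of
$\E\in\R^{7\times8}$ be the unit vertices of a regular simplex, whose pairwise
inner products are $-1/7$. Define the block diagonal $16\times18$ matrices
\[
\M^+=\diag(\U(c,s),\E,\E),\qquad \M^-=\diag(\U(s,c),\E,\E).
\]
Their first blocks are invertible, so their row spaces agree. Let $\V^\pm$ have
the entry $\pm\frac12$ in positions $(1,2)$ and $(2,1)$ and zeros elsewhere.
The gradient at $\V^\pm$ of the concave objective in \eqref{eq:f} is
$\G^\pm=(\M^\pm)^T\M^\pm-\I-\rho\V^\pm$. It equals $\pm(\tau-\frac14)$ in these
two positions, and $0$ or $-\frac17$ elsewhere. Hence
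$\langle\G^\pm,\V\rangle\le\tau-\frac14=\langle\G^\pm,\V^\pm\rangle$ whenever
$\norm{\V}_1\le1$, which proves $\V(\M^\pm)=\V^\pm$. So \eqref{eq:step} keeps
the blocks $\E$, and its first block is, for the two signs,
\[
\U(c,s)\begin{pmatrix}1&-\tau\\-\tau&1\end{pmatrix}=2cs\,\U(s,c),\qquad
\U(s,c)\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix}=2cs\,\U(c,s).
\]

(ii) Take any admissible $c,s$. Let $\M^+\in\R^{2\times n}$ consist of $n/2$
copies of $\U(c,s)$ side by side, and $\M^-$ of $n/2$ copies of $\U(s,c)$.
Their corresponding rows are proportional. For $\M=\M^+$ we have
$\norm{\M^T\M-\I}_1\le n(n-1)\le\rho$, so $\V(\M)=(\M^T\M-\I)/\rho$. Since
$2\tau/\rho=1/(n-1)$ and $\M\M^T=n\diag(c^2,s^2)$, the matrix \eqref{eq:step}
equals
\[
\frac1{n-1}(n\I-\M\M^T)\M=\frac n{n-1}\diag(s^2,c^2)\,\M^+=\frac{ncs}{n-1}\,\M^- .
\]
Exchanging $c$ and $s$ gives the return step.
\done

The values of $\rho,\beta,\alpha$ in case (i) are the initial ones in the
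experiments of \cite{LLL}. This case refutes \cite[Theorem 3(i) and Theorem
4]{LLL} as printed, although it says nothing about the random instances tested
there. Case (ii) shows that, for even $n\ge4$, a rule $\alpha<\kappa_n\rho$ can
ensure convergence for all data only if $\kappa_n\le1/(2n-2)$. The value
$\kappa_n=1/(6n)$ in Theorem \ref{thm:main} is within a factor of four of this.

\subsection{Arbitrary Step Sizes}

For $k\ge1$ we have $\Phi(\M_k)=F(\M_k,\PP_k)$. So the next result covers
$\alpha=0.99\rho$ on every run for which the decrease asserted in
\cite[Theorem 3(i)]{LLL} does hold.

\begin{proposition}\label{prop:any}
Let $\alpha>0$ be arbitrary, let $\{(\M_k,\PP_k)\}$ satisfy \eqref{eq:AM}, and
put $s_k=\norm{\M_{k+1}-\M_k}$. Suppose that
$\Phi(\M_{k+1})\le\Phi(\M_k)-\delta s_k^2$ for some $\delta>0$ and all large
$k$. Then the sequence has finite length and converges to a critical point of
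$F+h$.
\end{proposition}

\pfof{Proposition \ref{prop:any}}
By compactness of $\cS$, the columns of all $\Y_k$ have norm at most some $R$.
Let $k\ge1$ and $\Z\in\cS$, and let $\y,\x,\x^+,\z$ be corresponding columns of
$\Y_k,\M_k,\M_{k+1},\Z$. Since $\y=\norm{\y}\x^+$ and
$\langle\x,\z-\x\rangle\le0$, we have
$\langle\y,\z-\x\rangle\le R\norm{\x^+-\x}\norm{\z-\x}$. Sum over the columns
and use \eqref{eq:Y}, $q_k(\M_k)=\Phi(\M_k)$ and the Cauchy-Schwarz inequality:
\[
\Phi(\M_k)-q_k(\Z)\le Rs_k\norm{\Z-\M_k}
\le\frac\delta2s_k^2+\frac{R^2}{2\delta}\norm{\Z-\M_k}^2 .
\]
Together with the hypothesis and the upper bound in \eqref{eq:model}, this
gives \eqref{eq:key} for all large $k$, with the constants $\delta/2$ and
$b+R^2/(2\delta)$. Apply Theorem \ref{thm:curve} to a tail of the sequence and
finish as in the proof of Theorem \ref{thm:main}.
\done

\section{Conclusions}
Each step of AM is at most a fixed multiple of a chord of one piecewise
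monotone curve, and this curve does not depend on the initialization. That
gives the convergence theorem of Lu, Li and Lin, with the necessary correction
of the step size, without the KL inequality.

Two questions remain. Our length bound involves the number of monotone pieces
of the curve, which we have not estimated in terms of $m$ and $n$. Also, the
example that forces steps of order $\rho/n$ has a large $\rho$, so longer steps
may be safe when $\rho$ is small.

\section*{Appendix}
We verify Theorem \ref{thm:model} and then recover \cite[Theorem 3]{LLL}.

\pfof{Theorem \ref{thm:model}}
First, let $\M,\Z\in\cB$. Then $\norm{\M},\norm{\Z}\le\sqrt n$, and the entries
of $\Z^T\Z-\I$ lie in $[-1,1]$. The projection onto the $\ell_1$ ball is
nonexpansive and fixes zero. Hence $\norm{\V(\Z)}\le n/\rho$ and
\[
\norm{\V(\Z)-\V(\M)}\le\frac1\rho\norm{\Z^T(\Z-\M)+(\Z-\M)^T\M}
\le\frac{2\sqrt n}\rho\norm{\Z-\M}.
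\]
Part (i) follows, because
\begin{align*}
\norm{\nabla f_\rho(\Z)-\nabla f_\rho(\M)}
&\le2\norm{\Z-\M}\norm{\V(\Z)}+2\norm{\M}\norm{\V(\Z)-\V(\M)}\\
&\le\frac{6n}\rho\norm{\Z-\M}.
\end{align*}

Second, let $\M_k,\Z\in\cS$. The segment between them lies in $\cB$.
Integrating $\nabla f_\rho$ along it shows that $f_\rho(\Z)$ differs from its
linearization at $\M_k$ by at most $\frac L2\norm{\Z-\M_k}^2$. By \eqref{eq:F}
and \eqref{eq:q}, this means
\begin{equation}\label{eq:taylor}
a\norm{\Z-\M_k}^2\le q_k(\Z)-F(\Z,\PP_k)
\le\frac12\Big(\frac1\alpha+L\Big)\norm{\Z-\M_k}^2 .
\end{equation}
For $k\ge1$ we have $\M_k\in\cS$ and $\PP_k=\M_k\D^\dagger$, so
\eqref{eq:pyth} gives
\[
0\le F(\Z,\PP_k)-\Phi(\Z)=\frac1{2\beta}\norm{(\Z-\M_k)\D^\dagger\D}^2
\le\frac1{2\beta}\norm{\Z-\M_k}^2 .
\]
Adding this to \eqref{eq:taylor} proves (ii).
\done

\noindent\textbf{The assertions of \cite[Theorem 3]{LLL}:}
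Let $\alpha L<1$, let $\D$ have full row rank with least singular value
$\sigma>0$, and let $\M_k\in\cS$, as is automatic for $k\ge1$.

First, $q_k(\M_{k+1})\le q_k(\M_k)=F(\M_k,\PP_k)$. With \eqref{eq:taylor} and
\eqref{eq:pyth} this gives the sufficient decrease
\[
F(\M_{k+1},\PP_{k+1})+a\norm{\M_{k+1}-\M_k}^2
+\frac{\sigma^2}{2\beta}\norm{\PP_{k+1}-\PP_k}^2\le F(\M_k,\PP_k).
\]

Second, $\nabla_{\PP}F(\M_{k+1},\PP_{k+1})=\mathbf 0$ by \eqref{eq:pyth}. Since
$\M_{k+1}$ minimizes $q_k+h$, we have
$-\nabla q_k(\M_{k+1})\in\partial h(\M_{k+1})$. Thus
$\nabla_{\M}F(\M_{k+1},\PP_{k+1})+\partial h(\M_{k+1})$ contains
\[
\W_{k+1}=\nabla f_\rho(\M_{k+1})-\nabla f_\rho(\M_k)
-\frac{\M_{k+1}-\M_k}\alpha-\frac{(\PP_{k+1}-\PP_k)\D}\beta ,
\]
whose norm is at most
$(L+\frac1\alpha)\norm{\M_{k+1}-\M_k}+\frac1\beta\norm{\D}\norm{\PP_{k+1}-\PP_k}$.

Third, the whole sequence converges by Theorem \ref{thm:main}. The values of
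$F+h$ converge to the value at the limit, because $F$ is continuous and $\cS$
is closed.
\done

\begin{thebibliography}{99}

\bibitem{DE} D. L. Donoho and M. Elad, Optimally sparse representation in
general (nonorthogonal) dictionaries via $\ell^1$ minimization, Proc. Natl.
Acad. Sci. USA 100 (2003) 2197--2202.

\bibitem{GN} R. Gribonval and M. Nielsen, Sparse representations in unions of
bases, IEEE Trans. Inform. Theory 49 (2003) 3320--3325.

\bibitem{LLL} C. Lu, H. Li and Z. Lin, Optimized projections for compressed
sensing via direct mutual coherence minimization, arXiv:1508.03117.

\bibitem{Nes} Yu. Nesterov, Smooth minimization of non-smooth functions, Math.
Program. 103 (2005) 127--152.

\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent
methods for semi-algebraic and tame problems: proximal algorithms,
forward-backward splitting, and regularized Gauss-Seidel methods, Math.
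Program. 137 (2013) 91--129.

\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle, Proximal alternating
linearized minimization for nonconvex and nonsmooth problems, Math. Program.
146 (2014) 459--494.

\bibitem{BP} J. Bolte and E. Pauwels, Majorization-minimization procedures and
convergence of SQP methods for semi-algebraic and tame programs, Math. Oper.
Res. 41 (2016) 442--465.

\bibitem{Josz} C. Josz, Global convergence of the gradient method for functions
definable in o-minimal structures, arXiv:2303.03534.

\bibitem{JO} C. Josz and W. Ouyang, Reachability of gradient descent,
arXiv:2509.12165.

\bibitem{Kur} K. Kurdyka, On gradients of functions definable in o-minimal
structures, Ann. Inst. Fourier 48 (1998) 769--783.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations
of \L ojasiewicz inequalities: subgradient flows, talweg, convexity, Trans.
Amer. Math. Soc. 362 (2010) 3319--3363.

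\bibitem{DD} A. Daniilidis and D. Drusvyatskiy, Sweeping by a tame process,
arXiv:1412.8581.

\bibitem{BDL} J. Bolte, A. Daniilidis and A. Lewis, The \L ojasiewicz
inequality for nonsmooth subanalytic functions with applications to subgradient
dynamical systems, SIAM J. Optim. 17 (2007) 1205--1223.

\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke
subgradients of stratifiable functions, SIAM J. Optim. 18 (2007) 556--572.

\bibitem{Mor} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien,
Bull. Soc. Math. France 93 (1965) 273--299.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry,
Springer, 1998.

\bibitem{vdD} L. van den Dries, Tame Topology and O-minimal Structures,
Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
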